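# Simulating Robust Recurrent Spiking Networks with Feedforward Refractory Neurons: Exact Construction and Exponential Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedforward spiking neural networks (SNNs) are applied to temporal data in the hope that neuron dynamics can stand in for recurrent connections. We determine how far this holds for discrete-time leaky integrate-and-fire neurons with reset to zero and an absolute refractory period. Fix any leak factor in $(0,1)$ and any refractory period of at least one step. We prove that a feedforward network of identical such neurons, with signed weights and a suitable initial state, computes any $k$-state sequence map exactly, in real time, on inputs of unlimited length. It has $\mathrm{poly}(k)$ neurons and keeps its long-term memory in the spike times of one of them. Hence feedforward and recurrent leaky networks compute the same maps, provided both are robust, meaning that their threshold decisions have a positive margin. The cost of removing recurrence is exponential. For an $n$-neuron recurrent network with bounded parameters and constant margin, $2^{O(n)}$ feedforward neurons suffice, as do $\mathrm{poly}(n)$ neurons running $2^{O(n)}$ times slower. For an explicit such network, size times slowdown must be $2^{\Omega(n)}$. This lower bound is unconditional and allows any depth, skip-layer connections, heterogeneous neurons and exact real arithmetic.

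## 1 Introduction

A leaky integrate-and-fire (LIF) neuron has an internal state, so an SNN can process sequences even when its connection graph has no cycle. She, Dash and Mukhopadhyay (2022) set out to explain this ability. For neurons with a reset and a refractory period, they showed that a network with one neuron per layer and skip-layer connections can approximately turn a given input period into a given output period. They also argued that heterogeneous neurons add capacity, by counting spike propagation paths.

Their network is chosen after the input and the target are known, so the question behind their work remains open: *can neuron dynamics replace recurrence?* A recurrent network can update a stored state by an arbitrary rule, forever. In a feedforward network, the neurons that drive a memory neuron never learn what it holds. Several other architectures with only local recurrence are known to be weaker than finite automata for this reason.

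We show that a refractory period removes the obstacle. A neuron ignores its input just after a spike, so the spike time selects which part of the input is lost. The input can be designed so that the lost part sets the time of the next spike. Upstream neurons can then broadcast a whole transition table, and the memory neuron picks out the entry that applies to it.

This paper makes the following contributions, in the discrete-time model of Section 3.2.

- We prove that feedforward networks of identical refractory LIF neurons compute every finite-state sequence map exactly and in real time (Theorem 1). Robust feedforward and robust recurrent leaky networks therefore compute the same maps (Corollary 1).

- We prove that, if exponential slowdown is allowed, the network need only be polynomial in the size of a circuit for the transition rule (Theorem 2).

- We give an explicit recurrent network with $O(n)$ neurons whose feedforward simulations all have size times slowdown $2^{\Omega(n)}$. If size, slowdown and latency are all below a small exponential, accuracy on an explicit input distribution is exponentially close to chance (Theorem 3).

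Together, these results put the worst-case real-time cost of removing recurrence from $n$ neurons, with bounded parameters and constant margin, at $2^{\Theta(n)}$ neurons (Theorem 4).

## 2 Related Work

Recurrent threshold and spiking networks simulate finite automata (Minsky, 1967; Maass, 1996). Senge (2026) records an explicit recurrent construction for discrete-time LIF neurons. For feedforward LIF networks, Nguyen et al. (2025) prove universal approximation for static inputs. Hundrieser et al. (2025) represent classes of spike-train maps that have finite memory or are periodic. Their model has neither a refractory period nor negative potentials, and they suggest that refractoriness would probably restrict expressiveness. Our construction uses both features. Ramaswamy and Banerjee (2014) observe that the spike phase of one neuron can depend on arbitrarily old input, and then restrict attention to regimes where it does not. We make this effect programmable.

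Cascades of simple recurrent units go back to Krohn and Rhodes (1965). Knorozova and Ronca (2024) relate neural cascades with positive self-weights to the star-free languages. Diagonal state-space models cannot track non-solvable groups at finite precision (Shakerinava et al., 2026), or at logarithmic precision unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Merrill et al., 2024). Theorem 1 shows that refractory LIF cascades have no such limitation. It uses the standard device of composing transition tables in a balanced tree (Ladner & Fischer, 1980).

Our lower bound builds on pointer chasing (Nisan & Wigderson, 1993). Sanford et al. (2024) and Zubić et al. (2026) simulate layered recurrent models with one communication round per layer, and their bounds depend on the precision. We remove that dependence using two known ideas. First, the future spikes of a hard-reset neuron depend on its potential through only a few comparisons, which Yang (2026) exploits for parallel simulation. Second, comparisons have short one-way protocols under product distributions (Kremer et al., 1999). To our knowledge, neither the equivalence nor the exponential separation was previously known.

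## 3 Simulation Theory of Feedforward SNN

### 3.1 Definitions and Notations

**Definition 1** *Sequence Map* A sequence map sends inputs $x_0,x_1,\dots$ from a finite alphabet $\Sigma$ to bits $y_0,y_1,\dots$, where $y_t$ depends only on $x_0,\dots,x_t$. It is *$k$-state* if $q_{t+1}=\delta(q_t,x_t)$ and $y_t=\lambda(q_{t+1})$ for an automaton with $k$ states and a fixed $q_0$.

**Definition 2** *Feedforward Network* A network is feedforward if its neurons can be ordered so that every synapse comes from an input line or an earlier neuron. Equivalently, it has one neuron per layer and arbitrary skip-layer connections.

**Definition 3** *Slowdown and Latency* Present each symbol $x_t$ during steps $St,\dots,St+S-1$. A network computes a map with slowdown $S$ and latency $\Delta$ if, for every input and every $t$, the bit $y_t$ is a fixed function of the spikes at steps $St+\Delta,\dots,St+\Delta+S-1$. *Real time* means $S=1$.

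Our lower bounds allow any such readout. Our constructions use a fixed linear combination of spikes, summed over the window.

**Notations** $N$ is the number of neurons in a feedforward network, and $\mathbf 1[\cdot]$ is an indicator. For refractory period $r$ we put $D=r+1$ and call step $pD$ *slot $p$*. A *signal* is a fixed linear combination of the input lines and spike trains of a network, all taken at the same step.

### 3.2 Modeling of Spiking Neuron

There is one input line per symbol. Line $a$ carries $\xi^a_t=1$ if $a$ is presented at step $t$, and $0$ otherwise. A neuron has a leak factor $\beta\in[0,1]$, an integer refractory period $r\ge0$, a bias $b$ and real weights. It evolves by

$$I_t=b+\sum_a w_a\xi^a_{t-1}+\sum_j w_js^j_{t-1},\tag{1}$$

$$u_t=\beta v_{t-1}+I_t,\qquad s_t=\mathbf 1[u_t\ge1],\qquad v_t=(1-s_t)u_t.\tag{2}$$

During the $r$ steps after a spike, (2) is replaced by $s_t=v_t=0$. The state at step 0, consisting of potentials, spike bits and refractory counters, is part of the network.

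A *$(\beta,r)$-network* is one in which every neuron has leak $\beta$, refractory period $r$ and zero bias. This is the model of She et al. (2022) with resting and reset potential 0, input spikes on the grid of the synaptic delay $t_{nd}$, and $\beta=e^{-t_{nd}/\tau_m}$. **In every construction below, $\beta\in(0,1)$ and $r\ge1$ are given in advance.**

**Definition 4** *Robust Network* A network is robust if all its leaks are below 1 and it has a margin $\eta>0$. This means that $|u_t-1|\ge\eta$ at every non-refractory update, on every input.

**Remark** If all leaks are at most $\beta$, then errors of at most $(1-\beta)\eta/2$ per neuron and step never change a spike. Indeed, while the spikes agree, the accumulated error is a geometric sum bounded by $\eta/2$.

### 3.3 Simulation Theorem of Feedforward SNN

Lemma 1 turns one neuron into a programmable timer. Lemma 2 supplies the logic that programs it. Theorem 1 combines the two.

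**Lemma 1** *Let $d:\mathbb Z\to\{1,\dots,M\}$ be arbitrary. Put $\varepsilon=\beta^{DM}/2$, $\eta=\varepsilon(\beta^{-D}-1)/2$ and*

$$c_t=\begin{cases}1+\varepsilon+\eta,& t=pD,\\ \varepsilon\beta^{\,r-Dd(p)},& t=pD+r,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

*Drive a neuron with $I_t=c_t-\beta c_{t-1}$. If it spikes at any slot $p$, then its next spike is at slot $p+d(p)$. All threshold decisions up to and including that spike have margin $\eta$.*

*Proof Sketch.* (Full proof in Appendix A) The potential follows $c_t$ up to a decaying offset. The offset is fixed at the last refractory step, where the potential is held at zero. The value of $c$ at that step makes the offset small enough for a spike after exactly $d(p)$ slots.

**Remark** Under one and the same current, Lemma 1 lets a run spike repeatedly while another run waits. With $r=0$ this is impossible once the two potentials differ by at most 1. If only one run then spikes, the other is left in $[1-\beta,1)$. The first run is now the lower one and cannot spike again before the other does. Without refractoriness, such runs can only alternate or merge.

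**Lemma 2** *Each of the following becomes a signal after appending neurons of type $(\beta,r)$ with positive margin, without creating a cycle.*

*(a) Every real sequence of period $P>r$, using $P$ neurons in total.*

*(b) The sequence $\mathbf 1[z_{t-1}\ge1]$, for a bounded integer-valued signal $z$, using $O(r)$ neurons.*

*(c) The sequence $C_{t-h}$, where $C_t$ is the output of a Boolean circuit of size $Z$ and depth at most $h$ whose inputs are values of 0/1 signals at steps $t-W,\dots,t$. This uses $O(rZ(W+h))$ neurons.*

Circuits have NOT gates and unbounded fan-in AND and OR gates. Their size counts the inputs.

*Proof Sketch.* (Full proof in Appendix A) Neurons with constant current act as clocks. A gate is a group of $2D$ neurons that sample $z$ in turn, each cleared beforehand by a forced spike.

**Theorem 1** *Let $\beta\in(0,1)$ and $r\ge1$. Every $k$-state sequence map is computed in real time by a robust feedforward $(\beta,r)$-network with $\mathrm{poly}(k,r,|\Sigma|)$ neurons and latency $O(\log(kD))$.*

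*Proof Sketch.* (Full proof in Appendix B) Divide time into frames of $k$ slots. One neuron spikes once per frame, and the slot of the spike encodes a state. Upstream gates compute the transition function $f$ of an earlier frame's input. They program slot $i$ with the interval $k-i+f(i)$, for every $i$. Downstream gates read the spike and apply the inputs that have arrived since.

**Corollary 1** *Let $\beta\in(0,1)$ and $r\ge1$. For a sequence map, the following are equivalent:*

1. *It is finite-state.*
2. *Some robust network, with arbitrary recurrent connections, computes it in real time.*
3. *Some robust feedforward $(\beta,r)$-network computes it in real time.*

### 3.4 Network Size and the Cost of Removing Recurrence

A small recurrent network can have exponentially many states, which makes the network of Theorem 1 large. We first show that this cost can be moved from size to time, and then that it cannot be avoided.

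**Theorem 2** *Let $\beta\in(0,1)$ and $r\ge1$. Suppose an automaton has states $\{0,1\}^n$, and $\delta$ and $\lambda$ have Boolean circuits of size at most $Z$, where $Z\ge n+|\Sigma|$. Its map is computed by a robust feedforward $(\beta,r)$-network with size and latency $\mathrm{poly}(Z,r)$ and slowdown $D\,2^{O(n)}$.*

*Proof Sketch.* (Full proof in Appendix C) A small clock enumerates the states, and one circuit produces the table entries one after another. Each frame changes a single state bit, so Lemma 1 needs only $O(n)$ different intervals.

**A Hard Sequence Map** The map $H_n$ has $4n$ binary cells, initially zero. Its five input symbols are instructions:

- ROT rotates the cells by one place.
- SWAP exchanges cells 1 and 2.
- NAND writes the NAND of cells 2 and 3 into cell 1.
- ZERO and ONE write the corresponding constant into cell 1.

The output is cell 1 after the instruction. We identify the first $n$ cells with an element $z$ of the field $\mathbb F_{2^n}$.

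**Lemma 3** *(a) $H_n$ is computed in real time with latency 1 by a recurrent $(\beta,r)$-network with $O(rn)$ neurons. Its margin is bounded below independently of $n$. The total absolute incoming weights, the initial potentials and the number of readout neurons are bounded independently of $n$.*

*(b) For large $n$ and any $\ell\ge1$ there is a length $E=O(\ell n^4)$ with the following property. For every polynomial $f$ over $\mathbb F_{2^n}$ of degree below $\ell$, some instruction word $w(f)$ of length $E$ replaces $z$ by $f(z)$.*

**Communication Between Time Intervals** In a *protocol*, players $1,\dots,P$ hold independent, finitely valued random inputs $f_1,\dots,f_P$. In each round they write on a shared board, in that order. Each message takes one of at most $B$ values and is a function of the writer's input and the board.

**Lemma 4** *Let $0=t_0<\dots<t_P=T$, and let the network input at steps $t_{e-1},\dots,t_e-1$ be a function of $f_e$. For every feedforward network with $N$ neurons and every $\zeta\in(0,1]$, there is an $N$-round protocol with $B\le6T/\zeta$ after which player $P$ can compute all spikes at steps $t_{P-1}+1,\dots,T$, with error probability at most $NP\zeta$.*

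*Proof Sketch.* (Full proof in Appendix D) Round $j$ simulates neuron $j$. In place of a real potential, a player writes its approximate rank among the random thresholds it may later be compared with.

**Lemma 5** *Let $P=R+1$, and let $f_1,\dots,f_P$ be independent uniform polynomials over $\mathbb F_{2^n}$ of degree below $\ell\le2^n$. Put $z_0=0$ and $z_e=f_e(z_{e-1})$. A bit computed from the board of an $R$-round protocol equals the first bit of $z_P$ with probability at most*

$$\frac12+R\left(\frac{B\ell}{2^n}+\sqrt{\frac{R\ln B}{2\ell}}\right).\tag{4}$$

*Proof Sketch.* (Full proof in Appendix D) The board is informative about a polynomial at no more than $\ell$ points. One short message is unlikely to place the current pointer among them. Knowledge of the pointer therefore advances by only one player per round.

Random tables, the usual choice in pointer chasing, would not work here. A table takes so long to present that one spike time can carry a whole pointer. A polynomial has a description much shorter than its domain.

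**Theorem 3** *Let $n$ be large and $X=\lfloor2^{n/20}\rfloor$. Consider any feedforward network of $N$ neurons obeying (1) and (2), with arbitrary real parameters and with individual leaks and refractory periods.*

*(a) There are an input distribution and a time $t<X^8$, depending only on $n$, with the following property. If $N+2$, $S$ and $\Delta$ are at most $X$, then every readout with slowdown $S$ and latency $\Delta$ gives the output $y_t$ of $H_n$ with probability at most $1/2+14/X$.*

*(b) If the network computes $H_n$ with slowdown $S$ and any latency, then $NS\ge2^{n/50}$.*

*Proof Sketch.* (Full proof in Appendix D) For (a), present $w(f_1)\cdots w(f_X)$ and combine Lemmas 4 and 5. For (b), a counting argument shows that a small network cannot have a long latency, because it could not release the outputs it would have to hold back.

To state the combined result, fix $\beta$ and $r$. Call a network *$A$-bounded* if:

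- its leaks are at most $\beta$, its refractory periods are at most $r$, and its margin is at least $1/A$;
- $|\Sigma|\le A$, and each neuron has $|b|+\sum|w|\le A$ and $|v_0|\le A$;
- its output $y_t$ is a function of the spikes of at most $A$ fixed neurons at step $t+1$.

**Theorem 4** *Fix $\beta\in(0,1)$, $r\ge1$ and a constant $A$, sufficiently large in terms of $\beta$ and $r$. The map of every $A$-bounded recurrent network with $n$ neurons is computed by robust feedforward $(\beta,r)$-networks in both of the following ways:*

- *in real time, with $2^{O(n)}$ neurons and latency $O(n)$;*
- *with $\mathrm{poly}(n)$ neurons and slowdown $2^{O(n)}$.*

*For some $A$-bounded networks with $n$ neurons, every feedforward network computing the same map has $NS\ge2^{\Omega(n)}$.*

## 4 Consequences for SNN Architecture Design

**Heterogeneity and Skip-layer Connections** She et al. (2022) propose these two features as sources of capacity. By Theorem 1, skip-layer connections and a single refractory neuron type already give every finite-state map. By Theorem 3, no amount of either feature makes up for recurrence at polynomial cost.

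**Time Constant and Precision** For fixed $\beta$, the margin in Lemma 1 is exponentially small in the number of states. A time constant comparable to the frame length avoids this: with $\beta=1-1/(kD)$, the memory neuron of Theorem 1 has margin at least $1/(64k)$.

As an example, consider tracking one of five objects under arbitrary permutations, a non-solvable task. With $r=1$ the frames have ten steps. At $\beta=0.95$ the memory neuron has a margin of about 1% of its threshold.

## 5 Conclusion

For robust discrete-time LIF networks with reset to zero, a one-step refractory period makes recurrent connections unnecessary for expressiveness. What recurrence provides is an exponential saving in size or time. The constants in our upper and lower exponents do not match. The constructions use synchronous input, signed weights and a chosen initial state, and we make no claim that training finds them.

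## A SNN Dynamics

**Convention on initial states.** In the constructions we let time range over $\mathbb Z$. At negative steps we present a blank symbol $\bot$, with its own input line and with $\delta(q,\bot)=q$. For each neuron we exhibit a two-sided solution whose state at step $t$ depends only on the input before $t$. The state at step 0 is then the same for all inputs, and we take it as the initial state. The blank line is silent from step 0 on and can be deleted.

By (1), a new neuron can receive $I_t=z_{t-1}$ for any existing signal $z$. The sum of all input lines is the constant signal 1.

*Proof of Lemma 1.* Since $1\le r<D$, the cases in (3) are disjoint. A spike at slot $p$ gives $v_{pD+r}=0$. At later steps, $u_t-c_t=\beta(v_{t-1}-c_{t-1})$. So, up to and including the next spike,

$$u_t=c_t-\beta^{\,t-pD-r}c_{pD+r}=c_t-\varepsilon\beta^{\,t-D(p+d(p))}.\tag{5}$$

There are three cases.

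- If $t$ is not a slot, then $u_t\le c_t\le\varepsilon\beta^{-DM}=1/2$.
- If $t$ is a slot before slot $p+d(p)$, then $u_t\le1+\varepsilon+\eta-\varepsilon\beta^{-D}=1-\eta$.
- At slot $p+d(p)$, we have $u_t=1+\eta$.

As $\eta\le1/4$, every decision has margin $\eta$. ∎

*Proof of Lemma 2.* (a) Choose a constant current $I>0$ with

$$I\sum_{i=0}^{P-r-2}\beta^i<1<I\sum_{i=0}^{P-r-1}\beta^i .$$

After a spike, the neuron is refractory for $r$ steps and spikes again after $P-r$ integration steps. It thus has period $P$ and a positive margin. Take one such neuron in each of the $P$ phases. Their spike trains span the sequences of period $P$.

(b) Let $|z_t|\le Y$. Define $\kappa$, of period $2D$, by $\kappa_0=1/2$, $\kappa_D=2YD+2$, and $\kappa_i=-Y$ for the other residues. For each $j$ modulo $2D$, use (a) to give a neuron the current $z_{t-1}+\kappa_{t-j}$. Call $(t-j)\bmod 2D$ its phase, and suppose that it spikes at phase $D$.

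It is then refractory at phases $D+1,\dots,2D-1$. At phase 0 it has $u_t=z_{t-1}+1/2$, so it spikes exactly when $z_{t-1}\ge1$.

At phases $1,\dots,r$ it is either refractory or receives currents in $[-2Y,0]$. Its potential therefore stays in $[-Y-2Yr,\,1/2]$, and it does not spike. At the next phase $D$ it is not refractory, and

$$u_t\ge(-Y-2Yr)-Y+2YD+2=2 .$$

The cycle therefore repeats, with margin $1/2$. At each step exactly one of the $2D$ neurons is at phase $D$ and exactly one is at phase 0. Their spikes sum to $1+\mathbf 1[z_{t-1}\ge1]$. Subtracting the sum of the $2D$ clock trains, which is 1, gives the required signal.

(c) Part (b) implements each of the following with a delay of one step:

- a copy of a 0/1 signal $g$, with $z=g$;
- NOT, with $z=1-g$;
- OR, with $z=\sum_i g_i$;
- AND of $m$ signals, with $z=\sum_i g_i-m+1$.

At most $W$ copies per circuit input make all inputs available at step $t$. At most $h$ further copies per input or gate give every path to the output length exactly $h$. ∎

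## B Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Number the states $0,\dots,k-1$ and put $L=kD$. Frame $m$ consists of steps $mL,\dots,(m+1)L-1$, and so contains the slots $mk+i$ with $0\le i<k$. Let $f_m$ be the transition function of the input word in frame $m$. Put $Q_m=q_{mL}$, with $Q_m=q_0$ for $m<0$. Then $Q_{m+1}=f_m(Q_m)$ for all $m\in\mathbb Z$.

*Tables.* Represent a function $f$ on states by the bits $\mathbf 1[f(i)=j]$. For one input symbol, each bit is an OR of input lines. Two tables are composed in depth 2 with $O(k^3)$ gates. A balanced tree therefore computes the table of any word of length $O(L)$ in polynomial size and depth $O(\log L)$.

By Lemma 2(a), the indicators of the values of $t\bmod L$ are signals. We may thus use a different circuit for each value of $t\bmod L$ and select among them, at a cost of two more levels and a factor $O(L)$ in size.

*The memory neuron.* For a positive integer $m_0$, chosen below, define

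$$d\big((m+m_0)k+i\big)=k-i+f_m(i)\in\{1,\dots,2k-1\}.\tag{6}$$

Take $c$ from (3) with $M=2k-1$. Let $\chi^j_t$ indicate that $t=pD+r$ for some $p$ with $d(p)=j$. Then $c_t$ is a periodic sequence plus a fixed linear combination of the $\chi^j_t$.

For $t$ in frame $m+m_0$, the bit $\chi^j_t$ is computed from $t\bmod L$ and the input in frame $m$. The circuit has polynomial size and depth $h=O(\log L)$, where $h$ does not depend on $m_0$. Choose $m_0$ to be an absolute constant with $(m_0-1)L\ge h$. The input that the circuit reads is then at least $h+1$ and at most $(m_0+1)L$ steps older than $t$.

By Lemma 2(c), both $t\mapsto\chi^j_{t+1}$ and $t\mapsto\chi^j_t$ are signals. Hence so is $t\mapsto c_{t+1}-\beta c_t$, and we can append a neuron with current $I_t=c_t-\beta c_{t-1}$.

By Lemma 1 and (6), a spike in position $i$ of frame $m+m_0$ is followed by one in position $f_m(i)$ of the next frame. So this neuron has a solution with exactly one spike in each frame $m+m_0$, in position $Q_m$. That solution depends only on earlier input, as the convention of Appendix A requires.

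*Readout.* Let $t$ lie in frame $m+m_0+1$. The memory neuron's spike in the preceding frame identifies $Q_m$. We obtain $y_t$ by applying the word $x_{mL}\cdots x_t$ to $Q_m$ and then applying $\lambda$. This word has length at most $(m_0+2)L$. So $y_t$ is computed from $t\bmod L$ and a window of length $O(L)$, in polynomial size and depth $\Delta=O(\log L)$. By Lemma 2(c), $t\mapsto y_{t-\Delta}$ is a signal.

Each neuron receives only signals built before it. There are polynomially many neurons, and each has a positive margin. ∎

*Proof of Corollary 1.* Theorem 1 gives (1)⇒(3), and (3)⇒(2) is immediate.

Assume (2), and let $\bar\beta<1$ be the largest leak. The currents are bounded, so the potentials are bounded. Round each new potential to a grid of mesh $(1-\bar\beta)\eta/2$. By the Remark in Section 3.2, no spike changes, and the rounded network has finitely many states.

The bit $y_t$ does not depend on later input. It can therefore be found from the rounded states at steps $t$ and $t+1$ by continuing with a fixed input. An automaton that stores these two states computes the map. ∎

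## C Proof of Theorem 2

Let $K$ be the smallest product of an initial segment of the primes with $K\ge4^n$. It has at most $2n$ prime factors, each $O(n\log n)$, so $K=2^{O(n)}$. A frame now has $K$ slots. Each input symbol is held for $2n$ frames, so $S=2nDK$.

A position $i<4^n$ within a frame encodes, in binary, a pair $(q,q')$ of states. While symbol $a$ is presented, its $2n$ frames act on positions as follows, for $1\le j\le n$.

- Frame $j$ replaces bit $j$ of $q'$ by bit $j$ of $\delta(q,a)$.
- Frame $n+j$ replaces bit $j$ of $q$ by bit $j$ of $q'$.

Positions $i\ge4^n$ are left unchanged. The $2n$ frames together send $(q,q)$ to $(\delta(q,a),\delta(q,a))$.

For a slot $p$ whose position $i$ is sent to $i'$, put $d(p)=K+i'-i$. Then

$$d(p)\in\{K\}\cup\{K\pm2^j:0\le j<2n\}\subset\{1,\dots,2K\}.$$

Take $c$ from (3) with $M=2K$. It is a sequence of period $D$ plus a linear combination of at most $4n+1$ indicators $\chi^j_t$, defined as in Appendix B.

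For each prime $\pi$ dividing $K$, install the clocks of period $2nD\pi$ from Lemma 2(a). These periods have least common multiple $S$. By the Chinese remainder theorem and ordinary integer arithmetic, a circuit of size $\mathrm{poly}(n,r)$ recovers $t\bmod S$ from the clocks. It also recovers the frame number, the position and $t\bmod D$.

Each $\chi^j_t$ is therefore computed from the clocks and the input lines at step $t$ by a circuit whose size and depth $h$ are $\mathrm{poly}(Z,r)$. By Lemma 2(c), we can append a neuron that receives the current of Lemma 1 delayed by $h+1$ steps. Up to this delay, it spikes once per frame and its position follows the rules above. On blank input it stays at $(q_0,q_0)$.

In frame $n+1$ of symbol $x_t$, its position has $q'=q_{t+1}$. A last circuit, of polynomial size and depth $h'$, outputs 1 exactly when the neuron spikes in a frame numbered $n+1$ at a position with $\lambda(q')=1$. With $\Delta=h+1+h'$, this signal sums to $y_t$ over steps $St+\Delta,\dots,St+\Delta+S-1$. ∎

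## D The Cost of Removing Recurrence

*Proof of Lemma 3.* (a) Under each instruction, the new value of a cell depends on at most two old cells. It is therefore a sum of at most 20 mutually exclusive conjunctions, each of one input line and at most two literals.

Implement each conjunction by the gate of Lemma 2(b), and represent each cell by the sum of its gates. A negated cell is 1 minus this signal, so an update takes one step. The proof of Lemma 2(b) uses only the values of $z$ at earlier steps, so it remains valid, by induction on time, when gates are wired in cycles. Each gate reads $O(r)$ spike trains with bounded weights, and all gates share the clocks of period $2D$. The stated bounds follow.

(b) ROT and SWAP realize any permutation of the $4n$ cells in $O(n^2)$ instructions, by bubble sort. With a constant number of scratch cells, writing a constant or any Boolean function of two cells into a chosen cell thus costs $O(n^2)$ instructions.

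Use $3n$ cells for $z$, an accumulator and a temporary value. Shift-and-add multiplication in $\mathbb F_{2^n}$ takes $O(n^2)$ cell operations. Clear the accumulator, perform the $\ell$ steps of Horner's rule, and copy the result into $z$. The coefficient bits of $f$ enter only through choices between ZERO and ONE, so the length does not depend on $f$. ∎

We use the standard rectangle property of protocols. Each message restricts only its writer's input, so the $f_e$ remain independent after conditioning on the board at any stage. Write $\Pi_j$ for the board after $j$ rounds.

*Proof of Lemma 4.* Order the neurons as in Definition 2. In round $j$, player $e$ simulates neuron $j$ at steps $t_{e-1}+1,\dots,t_e$. It starts from the state written by player $e-1$, or from the initial state if $e=1$. The currents come from its own input, its own simulations of the earlier neurons, and their posted spike bits at step $t_{e-1}$. They are therefore functions of $f_e$ and $\Pi_{j-1}$.

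If $e<P$, the player writes the spike bit at step $t_e$. If refractory steps remain, it also writes their number, capped at $T$. Otherwise it writes a rounded potential, defined as follows.

*Rounding.* If the leak $\beta_j$ is zero, the potential has no effect and is replaced by 0. Otherwise, starting from potential $v$ at step $t_e$, the first later spike is at the first $t$ with $\beta_j^{\,t-t_e}v+G_t\ge1$, where $G_t$ depends only on the currents after $t_e$. The neuron resets at that spike. For given currents, its whole spike train up to $T$ is thus determined by the comparisons

$$v\ge\theta_t:=(1-G_t)\,\beta_j^{-(t-t_e)},\qquad t_e<t\le T.\tag{7}$$

Condition on $\Pi_{j-1}$, and use the protocol's currents. The thresholds $\theta_t$ are functions of $f_{e+1},\dots,f_P$. The potential $v$ computed by player $e$ is a function of $f_1,\dots,f_e$. Hence $v$ is independent of the thresholds.

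Let $\mu(U)$ be the conditional expectation of the number of $t$ with $\theta_t\in U$. This measure is known to all players and has mass at most $T$. The player writes

$$\lfloor\mu((-\infty,v])/\zeta\rfloor .$$

The next player starts from an agreed real number $\hat v$ with the same label. The comparisons (7) differ for $v$ and $\hat v$ only if a threshold lies in $(\min(v,\hat v),\max(v,\hat v)]$. This interval has $\mu$-measure below $\zeta$. By independence, it contains a threshold with probability at most $\zeta$.

*Correctness.* With probability at least $1-NP\zeta$, no rounding changes a comparison. Assume this, fix $j$, and introduce the roundings of neuron $j$ one at a time in temporal order. None of them changes its spike train. The simulated train is therefore the exact response to the simulated currents. By induction on $j$, all simulated trains are the true ones.

Finally, a message has at most $2(T+T/\zeta+1)\le6T/\zeta$ values. ∎

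*Proof of Lemma 5.* Entropies are in nats. For a board $\pi$, define

$$K_e(\pi)=\ell\ln2^n-H(f_e\mid\pi).$$

Let $\rho_e(\pi,z)$ be the total variation distance from uniform of the law of $f_e(z)$ given $\pi$.

*The board is informative at few points.* The expectation of $K_e(\Pi_j)$ is the mutual information between $f_e$ and $\Pi_j$. Expand it over the messages by the chain rule. Messages of other players contribute zero, by the rectangle property. Hence

$$\mathbb E\,K_e(\Pi_j)\le j\ln B\le R\ln B.\tag{8}$$

The values of $f_e$ at any $\ell$ distinct points $a_1,\dots,a_\ell$ determine $f_e$. Pinsker's inequality and subadditivity of entropy give

$$\sum_{i=1}^{\ell}2\rho_e(\pi,a_i)^2\le\sum_{i=1}^{\ell}\big(\ln2^n-H(f_e(a_i)\mid\pi)\big)\le K_e(\pi).$$

Let $V_e(\pi)$ consist of the $\ell$ points with the largest $\rho_e(\pi,\cdot)$, with ties broken by a fixed rule. Then

$$\rho_e(\pi,z)\le\sqrt{K_e(\pi)/(2\ell)}\qquad\text{for all }z\notin V_e(\pi).\tag{9}$$

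*Induction on rounds.* For $0\le j\le R$, put $\alpha_j=\mathbb E\,\rho_{j+1}(\Pi_j,z_j)$. Since $f_1(0)$ is uniform, $\alpha_0=0$.

Let $\mathcal C_j$ consist of $\Pi_j$ and all $f_e$ with $e\ne j+1$. It determines $z_j$. By the rectangle property, $f_{j+1}$ has the same law given $\mathcal C_j$ as given $\Pi_j$. So, given $\mathcal C_j$, the law of $z_{j+1}$ is at distance $\rho_{j+1}(\Pi_j,z_j)$ from uniform.

Let $j<R$. Given $\mathcal C_j$, the board $\Pi_{j+1}$ is determined by the single new message of player $j+1$, and so has at most $B$ values. Thus $V_{j+2}(\Pi_{j+1})$ lies in a set of at most $B\ell$ points determined by $\mathcal C_j$. It follows that

$$\Pr\big[z_{j+1}\in V_{j+2}(\Pi_{j+1})\big]\le\alpha_j+B\ell/2^n .$$

Combining this with (9), (8) and Jensen's inequality gives

$$\alpha_{j+1}\le\alpha_j+\frac{B\ell}{2^n}+\sqrt{\frac{R\ln B}{2\ell}} .$$

A bit computed from $\Pi_R$ is fixed given $\mathcal C_R$. It therefore equals the first bit of $z_{R+1}$ with probability at most $1/2+\alpha_R$, which is at most (4). ∎

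*Proof of Theorem 3.* (a) Set

$$P=X,\qquad R=X-1,\qquad \ell=X^6,\qquad \zeta=X^{-3}.$$

For large $n$, the length in Lemma 3(b) satisfies $2\le E\le X^7$. Draw $f_1,\dots,f_P$ as in Lemma 5. Present $w(f_1)\cdots w(f_P)$, followed by ZERO forever. At $t=PE-1<X^8$, the output $y_t$ is the first bit of $z_P$.

Apply Lemma 4 with $t_e=SEe$ for $e<P$ and $T=SEP+\Delta\le2X^9$. We may take $B=12X^{12}$. The readout window for $y_t$ lies within the steps simulated by player $P$. After $N$ rounds, that player knows the network's answer, except with probability $NP\zeta\le1/X$. It writes the answer in round $N+1\le R$, and any remaining rounds are empty.

Since $X^{20}\le2^n$, Lemma 5 bounds the network's probability of being correct by

$$\frac12+\frac1X+\frac{12X^{19}}{2^n}+X\sqrt{\frac{X\ln B}{2X^6}}\le\frac12+\frac{14}{X}.$$

The last step uses $\ln B\le2X$, which holds for large $n$.

(b) Suppose the network computes $H_n$ with latency $\Delta$, and that $NS<Y:=2^{n/50}$. Put $J=\lfloor\Delta/S\rfloor$. Present any word in $\{\mathrm{ZERO},\mathrm{ONE}\}^J$, followed by ZERO forever. The outputs $y_0,\dots,y_{J-1}$ spell out that word. They are read from spikes at steps in $[JS,2\Delta]$.

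From step $JS$ on, all these inputs coincide. Record, for each neuron, its spike bit at step $JS$ and its first spike time in $(JS,2\Delta]$, if there is one. By induction on time, these records determine all spikes in $[JS,2\Delta]$. Indeed, after that first spike, a neuron's state depends only on the currents it has since received. Hence

$$2^J\le(4\Delta+2)^N .$$

It follows that $\Delta<S(J+1)\le Y\big(1+\log_2(4\Delta+2)\big)$. For large $n$ this forces $\Delta\le Y^2\le X$. Also $N+2\le X$ and $S\le X$. Part (a) now contradicts the exactness of the network. ∎

*Proof of Theorem 4.* In an $A$-bounded network, the potentials have absolute value at most $A/(1-\beta)$. Simulate it in fixed-point arithmetic, with $O(\log n)$ bits for each weight, bias and leak, and $O(1)$ bits for each stored potential. The error per neuron and step can be kept below $(1-\beta)/(2A)$, so by the Remark in Section 3.2 no spike changes.

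The result is an automaton with $O(n)$ state bits whose transition and output functions have circuits of size $\mathrm{poly}(n)$. Theorems 1 and 2 give the two simulations.

For the lower bound, Lemma 3(a) provides an $A$-bounded network with at most $n$ neurons that computes $H_{n'}$, for some $n'=\Omega(n)$. Pad it with silent neurons and apply Theorem 3(b). ∎
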